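# Tight Approximation Thresholds for Joint Caching and Recommendation with Mobile Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Caching and recommendation can be optimized jointly to within a constant factor when the recommender knows which caches each user can reach. For a mobile user, the recommendation list may have to be fixed before this is known. We determine the approximability of the resulting problem in the soft cache hits model with equal-size contents. Let $\lambda\ge1$ bound the expected number of caches in range at any location. We give a randomized polynomial-time algorithm whose ratio is constant for bounded $\lambda$ and is $(1-o(1))\ln\ln\lambda/\ln\lambda$ as $\lambda$ grows. For every fixed cache size and list length, we show that improving the leading constant is NP-hard for large $\lambda$. Hence the general problem has no constant-factor approximation unless P = NP. For disjoint cells, caches of size $C$ and lists of one item, we show that the exact threshold is $1-(1+1/C)^{-C}$.**

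## I. Introduction

A small cache at the network edge holds only a sliver of a video catalogue. It becomes more useful when a user who asks for an uncached content can be offered a related one that is cached, an event called a *soft cache hit* [2]. Since a screen shows only a few recommendations, the operator must decide both what to store and what to list.

Constant-factor algorithms are known for two versions of this task. Sermpezis et al. [2] extend femto-caching [3] to soft hits and allow users to be mobile, but they do not optimize a list of limited length. Costantini et al. [1] optimize such lists together with the placement and obtain a $1/2$-approximation when the association between users and caches is known. Tsigkari and Spyropoulos [4] obtain a constant factor for a streaming-quality objective, again with known association. Each of these proofs shows that the objective is submodular in the placement, after optimizing the lists where there are any.

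A wireless network can have both features at once. Lists are short, and a user may move between receiving a list and downloading from it, as in delayed content access [5]. It is observed in [1, Sec. II-A] that the model accommodates this if the association indicators are replaced by probabilities. The analysis there uses binary indicators, however, and to our knowledge no guarantee was known for the probabilistic version.

Uncertainty changes the nature of the problem. One entry of a list now benefits from every copy of that content along the user's possible routes. Caches must therefore *agree* on what to store, so that one entry works wherever the user goes. They must also *differ*, so that copies reached together are not wasted. The right degree of agreement varies from user to user.

Our contributions are the following.

- We show that greedy placement can be arbitrarily bad, even with disjoint cells.
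- We give a randomized algorithm for all cache sizes $C$ and list lengths $N$. If at most $\lambda$ caches are in range in expectation at each location, its ratio is at least $1/(8+2.4\ln\lambda)$, and at least $(1-o(1))\ln\ln\lambda/\ln\lambda$ as $\lambda\to\infty$ (Theorem 2).
- We prove that, for all fixed $C$, $N$, $\varepsilon>0$ and large $\lambda$, a ratio of $(1+\varepsilon)\ln\ln\lambda/\ln\lambda$ is NP-hard (Theorem 3). This holds for the objective of [1] itself, with fractional association.
- For disjoint cells and $N=1$, we prove that the threshold is exactly $1-(1+1/C)^{-C}$ (Theorems 1 and 4). It rises from $1/2$ at $C=1$ towards $1-1/\mathrm e$.

Our rounding extends the correlated rounding of Kleinberg and Tardos [6] by mixing many degrees of correlation. Hiding one of many scales is an idea from the hardness of unique coverage [7], and Theorem 3 starts from the PCP of Minzer and Zheng [8]. Theorem 4 uses Feige's partition gadget [9], with a Poisson analysis in the style of [10], [11]. Guarantees for two-stage submodular maximization [12] do not apply directly, because there each selected element takes its own place in the list, while here one entry gives access to all copies of a content.

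## II. Problem Setup

### A. Network and Caching Model

There is a set $\mathcal M$ of $M$ caches and a catalogue $\mathcal K$ of $K$ contents of equal size. Each cache stores at most $C\le K$ contents, and $x_{nm}\in\{0,1\}$ indicates that cache $m$ stores content $n$.

A download takes place at one of a finite list of *locations*. At location $\sigma$, cache $m$ is reachable with probability $q_{\sigma m}$, independently of the other caches. An instance has *overlap at most* $\lambda\ge1$ if $\sum_m q_{\sigma m}\le\lambda$ for every $\sigma$. Three special cases are of interest.

1) *Independent association:* each user has a single location. This is the probabilistic model suggested in [1].

2) *Random location:* every $q_{\sigma m}$ is 0 or 1, and only the location is random.

3) *Disjoint cells:* random location, with at most one cache in range of each location.

### B. Content and Access Model

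A *request* $r=(i,k)$ consists of a user $i$ and the content $k$ she asks for. Request $r$ occurs and is served at location $\sigma$ with probability $p_{r\sigma}$. The user accepts content $n$ with probability $u_{rn}$, where $u_{rk}=1$.

Each request is shown a list of at most $N\le K$ contents, described by $y_{rn}\in\{0,1\}$. As in [1], the requested content takes a place in the list if it is offered. **The list may depend on the request and the placement, but not on the location or on which caches turn out to be reachable.**

A hit occurs if some listed content is accepted and is found in a reachable cache. Following the objective of [1], these events are independent across contents once the location is given. For $N=1$, or for binary $q$, this places no further assumption on the links.

TABLE I: Main Notation

| Symbol | Meaning |
|---|---|
| $C$, $N$ | Cache size and list length |
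| $p_{r\sigma}$ | Probability of request $r$ at location $\sigma$ |
| $q_{\sigma m}$ | Probability that cache $m$ is reachable at $\sigma$ |
| $u_{rn}$ | Probability that content $n$ is accepted for $r$ |
| $x_{nm}$, $y_{rn}$ | Caching and recommendation variables |
| $\lambda$ | Bound on $\sum_m q_{\sigma m}$ |
| $\rho_C$ | $1-(1+1/C)^{-C}$ |

## III. Problem Formulation and Algorithms

### A. Joint Optimization under Mobility

Content $n$ is available at location $\sigma$ with probability $a_{\sigma n}=1-\prod_m(1-q_{\sigma m}x_{nm})$.

**Optimization Problem 1** (Joint Caching and Recommendation with Mobile Users)**.**

$$\underset{X,Y}{\text{maximize}}\quad F(X,Y)=\sum_{r,\sigma}p_{r\sigma}\Big[1-\prod_n\big(1-y_{rn}u_{rn}a_{\sigma n}\big)\Big]\tag{1}$$

$$\text{s.t.}\quad \sum_n x_{nm}\le C\ \ \forall m,\qquad \sum_n y_{rn}\le N\ \ \forall r,\tag{2}$$

$$x_{nm},\,y_{rn}\in\{0,1\}.$$

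Under independent association, (1) is Eq. (8) of [1] with fractional $q$. We write OPT for the optimal value.

The greedy algorithm of [1] repeatedly adds the (content, cache) pair with the largest gain, re-optimizing the lists each time. It has no constant guarantee here. Take $C=N=1$ and $D+1$ equally likely users, where $D\ge2$. User $j\ge1$ requests content $j$ and accepts a common content $0$ with probability $2/D$. She is in a shared hub cell with probability $1/2$, and in each of $D$ private cells with probability $1/(2D)$.

Greedy first stores content $0$ at the hub, giving every user a hit probability of $1/D$. A single private copy of content $j$ is worth only $1/(2D)$ to user $j$, so its gain is zero from then on. Greedy therefore stores content $0$ everywhere and obtains $2/D$. Storing content $j$ in all private cells of user $j$ gives $1/2$.

### B. Relaxation and Rounding

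We relax $x,y$ to $[0,1]$, keep (2), and add variables $z^{r\sigma}_{nm}\ge0$. The linear program is

$$\text{maximize}\quad\sum_{r,\sigma}p_{r\sigma}V_{r\sigma},\qquad V_{r\sigma}=\sum_{n,m}u_{rn}q_{\sigma m}z^{r\sigma}_{nm},\tag{3}$$

$$\text{s.t.}\quad z^{r\sigma}_{nm}\le\min\{x_{nm},y_{rn}\},\qquad \sum_m q_{\sigma m}z^{r\sigma}_{nm}\le y_{rn},\qquad V_{r\sigma}\le1.\tag{4}$$

When a pair $(r,\sigma)$ is fixed, we drop these two indices.

**Lemma 1.** *The value of the linear program is at least* OPT.

*Proof.* Given an integral solution, put $\mu_n=\sum_m q_mx_{nm}$ and $z_{nm}=x_{nm}y_n/\max\{1,\mu_n\}$. Scale $z$ down if $V>1$. Then (4) holds, and $V=\min\{1,\sum_n y_nu_n\min\{1,\mu_n\}\}$. By the union bound, this is at least the hit probability of $(r,\sigma)$. □

The rounding has two parameters $\Gamma\ge\kappa\ge1$. Define $A=1+\ln\Gamma$ and

$$\psi(x,s)=\min\{1,x/s\}\cdot\mathbf 1[s\le\Gamma x].$$

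This function is non-decreasing in $x$, and $\int_0^\infty\psi(x,s)\,ds=Ax$.

**Algorithm 1** Multi-Scale Correlated Rounding

1. Solve (2)–(4). Increase $x$ and $y$ within $[0,1]$ until (2) holds with equality.
2. Generate independent *offers* $(n,s)$, with $n$ uniform in $\mathcal K$ and $s$ uniform in $(0,\Gamma]$.
3. Each cache $m$ independently *joins* offer $(n,s)$ with probability $\psi(x_{nm},s)$. Request $r$ *follows* the offer if $s\le\kappa y_{rn}$.
4. Each cache stores the contents of the first $C$ offers it joins. Each request lists the contents of the first $N$ offers it follows.

Offers with small $s$ make caches agree, while offers with large $s$ spread a content thinly. The output is always feasible. Each cache and each list is completed after at most $K\Gamma$ offers in expectation, so the expected running time is polynomial in the input size and $\Gamma$. We neglect the exponentially small error of sampling at finite precision.

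**Lemma 2.** *Fix $(r,\sigma)$, and define*

$$h_n(s)=1-\prod_m\big(1-q_m\psi(x_{nm},s)\big),\qquad W=\sum_n u_n\int_0^{\kappa y_n}h_n(s)\,ds.$$

*Under Algorithm 1, the expected hit probability of $(r,\sigma)$ is at least $W/(A+2\kappa+W)$. If $N=\Gamma=\kappa=1$, it is at least $\rho_CW$.*

*Proof.* See Appendix A. □

### C. Disjoint Cells

**Theorem 1.** *For disjoint cells, Algorithm 1 with $\Gamma=\kappa=1$ satisfies $\mathbb E[F]\ge\mathrm{OPT}/4$. If also $N=1$, then $\mathbb E[F]\ge\rho_C\,\mathrm{OPT}$.*

*Proof.* If no cache is in range, then $V=0$. If cache $m$ is in range, then $h_n(s)=\mathbf 1[s\le x_{nm}]$, so $W=\sum_nu_n\min\{x_{nm},y_n\}\ge V$. Apply Lemma 2 with $A=1$ and $V\le1$. Then average over $(r,\sigma)$ and use Lemma 1. □

### D. Overlapping Cells

**Theorem 2.** *Suppose the overlap is at most $\lambda$, and set $\Gamma=\kappa\lambda$. For all $C$ and $N$, Algorithm 1 satisfies:*

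*(i) with $\kappa=1$, $\ \mathbb E[F]\ge\mathrm{OPT}/(8+2.4\ln\lambda)$;*

*(ii) with $\kappa=\ln\lambda/\ln\ln\lambda$ and $\lambda$ large,*

$$\mathbb E[F]\ge(1-o(1))\frac{\ln\ln\lambda}{\ln\lambda}\,\mathrm{OPT},$$

*where the $o(1)$ term depends only on $\lambda$.*

*Proof.* Fix $(r,\sigma)$ and consider only pairs with $z_{nm}>0$. Give each the scale $s_{nm}=\min\{y_n,\lambda z_{nm}\}$, which is at least $z_{nm}$. By (4) and the overlap bound,

$$\sum_m q_m\frac{z_{nm}}{s_{nm}}\le\sum_m q_m\Big(\frac{z_{nm}}{y_n}+\frac1\lambda\Big)\le2.\tag{5}$$

If $s\le\kappa s_{nm}$, then $s\le\kappa y_n$ and $s\le\Gamma x_{nm}$. In particular, $\psi(x_{nm},s)\ge\min\{1,z_{nm}/s\}$.

For (i), let

$$L_n(s)=\sum_m q_m\frac{z_{nm}}{s_{nm}}\mathbf 1[s\le s_{nm}].$$

By (5), $L_n(s)\le2$. Hence $h_n(s)\ge1-\mathrm e^{-L_n(s)}\ge\beta L_n(s)$, where $\beta=(1-\mathrm e^{-2})/2$. Integration gives $W\ge\beta V$.

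For (ii), put $\alpha=\ln\ln\lambda$, so that $1<\alpha<\kappa$ for large $\lambda$, and let

$$L_n(s)=\sum_m q_m\frac{z_{nm}}{s}\mathbf 1[\alpha s_{nm}\le s\le\kappa s_{nm}].$$

By (5), $L_n(s)\le2/\alpha$. Hence $h_n(s)\ge1-\mathrm e^{-L_n(s)}\ge(1-1/\alpha)L_n(s)$. Integration gives $W\ge\beta V$, now with $\beta=(1-1/\alpha)\ln(\kappa/\alpha)$.

In both cases, Lemma 2 and $V\le1$ bound the expected hit probability from below by

$$\frac{\beta}{1+\ln(\kappa\lambda)+2\kappa+\beta}\,V.$$

In case (i) the coefficient is at least $1/(8+2.4\ln\lambda)$. In case (ii) its numerator is $(1-o(1))\ln\ln\lambda$ and its denominator is $(1+o(1))\ln\lambda$. Averaging and Lemma 1 complete the proof. □

One can always take $\lambda\le M$, so the algorithm runs in expected polynomial time. The ratio in (ii) has a simple reading. Storage is divided among about $\ln\lambda$ scales, and each request can use about $\ln\ln\lambda$ of them.

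## IV. Hardness Results

We now show that Theorem 2(ii) and the second part of Theorem 1 are optimal.

**Theorem 3.** *Fix $C,N\ge1$ and $\varepsilon>0$. For every sufficiently large constant $\lambda$, it is NP-hard to approximate Problem 1 with overlap at most $\lambda$ within a ratio of*

$$(1+\varepsilon)\frac{\ln\ln\lambda}{\ln\lambda}.$$

*This holds separately for independent association and for random location, even with all $u_{rn}\in\{0,1\}$.*

*Proof.* See Appendix B. □

**Theorem 4.** *Fix $C\ge1$ and $\varepsilon>0$. For disjoint cells and $N=1$, it is NP-hard to approximate Problem 1 within a ratio of $\rho_C+\varepsilon$, even with all $u_{rn}\in\{0,1\}$.*

*Proof.* See Appendix C. □

Both reductions start from *projection games*. A game is a bipartite graph with a map $\phi_e:\Sigma_L\to\Sigma_R$ on each edge $e=(v,w)$. A labeling $f$ satisfies $e$ if $\phi_e(f(v))=f(w)$. The *value* is the largest fraction of edges that a labeling satisfies. We write $E_w$ for the edges at $w$, and a *random $w$* is the right endpoint of a uniform edge. We use two published results, in which both alphabets have size at most $Q$.

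**Fact 1** ([8])**.** *For every $\varepsilon>0$ and every sufficiently large power of two $Q$, it is NP-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $Q^{-1+\varepsilon}$.*

**Fact 2** (PCP theorem with parallel repetition [13])**.** *For every $\delta>0$ there is a $Q$ such that it is NP-hard to distinguish games of value $1$ from games of value at most $\delta$.*

Each reduction specifies a distribution over users, together with the set of contents that each user accepts. To obtain requests, give each user $R$ private contents that she requests with equal probability, with her accepted set as their only substitutes. At most $CM$ private contents are stored anywhere, so they add at most $CM/R$ to any objective value. Taking $R$ to be a large constant multiple of $CM$ makes this term negligible, and we omit it.

## V. Conclusion

Short lists and uncertain association each permit a constant-factor approximation, but together they do not, unless P = NP. The best ratio is governed by the overlap and is asymptotically $\ln\ln\lambda/\ln\lambda$. For bounded overlap a constant factor remains achievable by correlated rounding, although greedy placement fails. We found the exact constant for disjoint cells with one recommendation. The exact constants for longer lists and for intermediate overlap remain open, and we have not evaluated the algorithm on traces.

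## Appendix A: Proof of Lemma 2

Let the offers arrive at the times of a Poisson process of rate $K\Gamma/A$. The triples $(n,s,t)$ then form a Poisson process with intensity $ds\,dt/A$ for each $n$. We mark each offer with the set of caches that join it. Every cache joins offers at rate $C$, and request $r$ follows offers at rate $\kappa N/A$.

Draw independent Bernoulli variables $I_n$ with mean $u_n$ and $J_{nm}$ with mean $q_m$. The bracket in (1) is the probability that some listed $n$ is stored in a cache $m$ with $I_n=J_{nm}=1$.

Call an offer $(n,s,t)$ *useful* if $r$ follows it, $I_n=1$, and some cache $m$ with $J_{nm}=1$ joins it. The first such $m$ in a fixed order is its *server*. A followed offer is useful with probability $u_nh_n(s)$. A useful offer is *decisive* if, before time $t$:

(a) its server has joined fewer than $C$ offers;

(b) $r$ has followed fewer than $N$ offers;

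(c) $r$ has followed no offer of content $n$;

(d) no offer of another content has been useful.

By (a) and (b), a decisive offer produces a hit. By (c) and (d), at most one offer is decisive. It therefore suffices to bound the expected number of decisive offers.

By the Mecke formula [14, Ch. 4], we may compute this number by inserting an offer $(n,s,t)$ into the process and integrating the probability that it is decisive. Fix a candidate server $m$. Whether the inserted offer is useful with server $m$ depends only on its own mark, on $I_n$, and on the variables $J_{n\cdot}$. Events (a)–(d) depend on none of these.

Given $I$ and $J$, all four events are decreasing in the set of marked offers. By the Harris–FKG inequality [14, Ch. 20], their joint conditional probability is at least the product of their conditional probabilities. Only (d) depends on $I$ and $J$, so the product bound also holds unconditionally.

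Let $G_j$ denote the average of $j$ independent unit exponentials. Then

$$\Pr[\text{a}]=\Pr[G_C>t],\qquad \Pr[\text{b}]=\Pr[(A/\kappa)G_N>t],\qquad \Pr[\text{c}]\ge \mathrm e^{-\kappa t/A}.$$

Given $I$ and $J$, useful offers arrive at a constant rate, and the mean of this rate is $W/A$. Jensen's inequality gives $\Pr[\text{d}]\ge \mathrm e^{-Wt/A}$. Summing over servers and integrating, the expected number of decisive offers is at least

$$\frac WA\,\mathbb E\min\{G_C,\ (A/\kappa)G_N,\ T\},$$

where the three variables are independent and $T$ is exponential with rate $(\kappa+W)/A$.

The minimum is concave in each argument. Replacing $G_C$ and $G_N$ by single unit exponentials can therefore only lower its expectation. This leaves

$$\frac WA\cdot\frac1{1+\kappa/A+(\kappa+W)/A}=\frac W{A+2\kappa+W}.$$

If $N=1$, event (b) implies (c) and (d), so only (a) and (b) are needed. With $A=\kappa=1$ the bound becomes

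$$W\int_0^\infty \mathrm e^{-t}\Pr[G_C>t]\,dt=W\big(1-\mathbb E\,\mathrm e^{-G_C}\big)=\rho_CW.\qquad\square$$

## Appendix B: Proof of Theorem 3

Fix a rational $\varepsilon\in(0,1/10)$, to be rescaled at the end. Let $Q$ be the largest power of two not exceeding $\lambda$. Take a game from Fact 1, with $\Sigma_L\subseteq\{1,\dots,Q\}$, and set

$$\delta=Q^{-1+\varepsilon},\quad d=Q^{2\varepsilon},\quad T=\lceil Q^{1-2\varepsilon}\rceil,\quad B_0=Q^{1-5\varepsilon},\quad \tau=\frac1{\ln Q},\quad P=NQ^3.$$

Let $\mathcal D$ be the set of powers of two in $[1,B_0]$. Then $|\mathcal D|\ge(1-5\varepsilon)\log_2Q$.

### A. Construction

Call a pair $(e,\ell)$ *admissible* if $|\phi_e^{-1}(\phi_e(\ell))|\le d$. The maximum of $\mathbb E_e|\phi_e^{-1}(f(w))|$ over right labelings $f$ can be computed one vertex at a time. If it exceeds $\delta Q$, random left labels show that the value exceeds $\delta$, and the instance is decided.

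Otherwise, by Markov's inequality, every right labeling has $|\phi_e^{-1}(f(w))|>d$ on at most a fraction $Q^{-\varepsilon}\le\varepsilon$ of the edges. Thus, if the value is at least $1-\varepsilon$, some labeling $f$ makes a fraction $1-2\varepsilon$ of the edges *good*, meaning that $e$ is satisfied and $(e,f(v))$ is admissible.

The contents are the elements of $\mathbb Z_P\times[C]$, and $\bar n$ denotes the first coordinate of $n$. There is a cache $(v,\zeta)$ for each left vertex $v$ and each $\zeta\in\mathbb Z_P$. A user is given by the following choices:

- a random $w$ and an independent uniform scale $D\in\mathcal D$;
- a uniform map $g:\Sigma_R\to[D]$;
- an independent uniform content $n_{ij}$ for each *option* $(i,j)\in[N]\times[D]$.

She accepts exactly the contents $n_{ij}$.

For each $i\in[N]$ and each admissible $(e,\ell)$ with $e=(v,w)\in E_w$, she has a *link* $(i,e,\ell)$. This link belongs to option $(i,j)$, where $j=g(\phi_e(\ell))$, and it points to the cache $(v,\bar n_{ij}-\ell)$. A cache is reachable when some active link points to it. Links are activated in one of two ways.

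- *Independent association.* Put $\omega=\varepsilon/N$. Links are active independently, each with probability $\omega/|E_w|$.
- *Random location.* Put $\omega=1/N$. The location is a uniform pair $(i,e)\in[N]\times E_w$, and exactly the links $(i,e,\cdot)$ are active.

In both versions each link is active with probability $\omega/|E_w|$, and the overlap is at most $Q$. The instance has polynomial size because $Q$, $N$ and $C$ are constants.

### B. Completeness

Let cache $(v,\zeta)$ store the $C$ contents with first coordinate $\zeta+f(v)$. List the contents $n_{ij}$ with $i\in[N]$ and $j=g(f(w))$. For every good edge $e\in E_w$ and every $i$, the link $(i,e,f(v))$ points to a cache that stores a listed content.

Let $\theta_w$ be the fraction of good edges in $E_w$. Under random location, the hit probability is at least $\theta_w=N\omega\theta_w$. Under independent association, it is at least $1-\mathrm e^{-N\omega\theta_w}\ge(1-\varepsilon)N\omega\theta_w$. In both versions,

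$$\mathrm{OPT}\ge(1-3\varepsilon)N\omega.\tag{6}$$

### C. Soundness

Suppose the value is at most $\delta$, and fix any solution. Define

$$S_n(v)=\{\ell\in\Sigma_L:\ (v,\bar n-\ell)\text{ stores }n\}.$$

The $P$ caches of $v$ hold at most $CP$ contents in total, so $\mathbb E_n|S_n(v)|\le1$ for a uniform content $n$. For $\ell'\in\Sigma_R$, put

$$b_n(w,\ell')=\mathbb E_{e=(v,w)\in E_w}\big|\{\ell\in S_n(v):\ (e,\ell)\text{ admissible},\ \phi_e(\ell)=\ell'\}\big|,$$

and let $B_n(w)=\sum_{\ell'}b_n(w,\ell')$. Then $\mathbb E_nB_n(w)\le1$.

If $B_n(w)\le B_0$, let $H_n(w)=\{\ell':b_n(w,\ell')\ge\tau^2\}$ be the set of *heavy* labels. Otherwise let $H_n(w)$ be empty. We have

$$|H_n(w)|\le B_0/\tau^2,\qquad \mathbb E_n|H_n(w)|\le1/\tau^2.$$

**Lemma 3.** *The heavy mass $\eta=\mathbb E_{n,w}\sum_{\ell'\in H_n(w)}b_n(w,\ell')$ is at most $9Q^{-\varepsilon}/\tau^2$.*

*Proof.* Write $\eta$ as an expectation over $n$ and a uniform edge $e=(v,w)$. The event $|S_n(v)|>T$ has probability at most $1/T$. By admissibility, each edge contributes at most $d|H_n(w)|$. So this event contributes at most $dB_0/(T\tau^2)\le Q^{-\varepsilon}/\tau^2$.

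Let $S'_n(v)=S_n(v)$ if $|S_n(v)|\le T$, and let it be empty otherwise. The remaining contribution is at most

$$\eta'=\mathbb E_{n,e}\big|S'_n(v)\cap\phi_e^{-1}(H_n(w))\big|.$$

We bound $\eta'$ by constructing a random labeling. Draw independent uniform contents $n_1,\dots,n_T$, shared by all vertices. Vertex $v$ picks a uniform pair $(t,\ell)$ with $\ell\in S'_{n_t}(v)$ and takes label $\ell$. Vertex $w$ picks a uniform pair $(t,\ell')$ with $\ell'\in H_{n_t}(w)$ and takes label $\ell'$. A vertex with no available pair takes any label.

Let $\xi_v$ and $\xi_w$ be the numbers of available pairs. Edge $e$ is satisfied with probability at least

$$\sum_{t=1}^T\mathbb E\,\frac{|S'_{n_t}(v)\cap\phi_e^{-1}(H_{n_t}(w))|}{\xi_v\,\xi_w},$$

where a term with zero numerator is read as zero. Given $n_t$, we have $\mathbb E\xi_v\le2T$ and $\mathbb E\xi_w\le(B_0+T)/\tau^2\le2T/\tau^2$. The function $1/(xy)$ is jointly convex for $x,y>0$. Jensen's inequality and averaging over $e$ give $\delta\ge\eta'\tau^2/(4T)$. Hence $\eta'\le8Q^{-\varepsilon}/\tau^2$. □

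For an option $(i,j)$, let $L_{ij}=\sum_{\ell':g(\ell')=j}b_{n_{ij}}(w,\ell')$. Then $\omega L_{ij}$ is the expected number of active links of this option whose cache stores $n_{ij}$.

The content of an option may also be found through a link of a different option. Let $Z$ be the expected number of such (option, active link) pairs for a given user. The cache of such a link is independent of the content in question, so it stores that content with probability at most $1/P$. Averaging over users,

$$\mathbb EZ\le ND_{\max}\cdot N\omega Q/P\le N\omega/Q,$$

where $D_{\max}=\max\mathcal D\le Q$.

At most $N$ contents are listed. By the union bound, the user's hit probability is at most

$$Z+\omega\Big[N\tau+\sum_{i,j}\big(\min\{L_{ij},1/\omega\}-\tau\big)^+\Big].$$

Define $L=\sum_{\ell'}b_n(w,\ell')\mathbf 1[g(\ell')=1]$ and

$$\Phi(n,w,D)=D\,\mathbb E_g\big(\min\{L,1/\omega\}-\tau\big)^+.$$

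By symmetry among the options,

$$F\le N\omega\big(1/Q+\tau+\mathbb E_{n,w,D}\,\Phi\big).\tag{7}$$

Fix $n$ and $w$, and write $B=B_n(w)$, so that $\mathbb E_gL=B/D$. The key point is that $B$ does not depend on $D$. There are three cases.

*(Case 1)* $D\le\omega B$. Here $\Phi\le D/\omega$. Summed over these powers of two, this is at most $2B$.

*(Case 2)* $\omega B<D\le2B/\tau$. Here $\Phi\le B$, and there are at most $2+\log_2(1/(\omega\tau))$ such scales.

*(Case 3)* $D>2B/\tau$. Here $B\le B_0$. Let $L'$ be the part of $L$ coming from labels that are not heavy. Then $\mathbb EL'\le\tau/2$ and $\operatorname{Var}L'\le\tau^2B/D$. The inequality $(y-\tau/2)^+\le y^2/(2\tau)$, applied to $y=L'-\mathbb EL'$, gives $\mathbb E(L'-\tau)^+\le\tau B/(2D)$. Therefore

$$\Phi\le\tau B/2+\sum_{\ell'\in H_n(w)}b_n(w,\ell').$$

Averaging over $D$, $n$ and $w$, and using $\mathbb EB\le1$, we obtain

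$$\mathbb E\Phi\le\frac{4+\log_2(1/(\omega\tau))}{(1-5\varepsilon)\log_2Q}+\frac\tau2+\eta.$$

Since $\omega$ is a constant, Lemma 3 and (7) give

$$F\le N\omega\,\frac{1+o(1)}{1-5\varepsilon}\cdot\frac{\ln\ln Q}{\ln Q}.$$

Comparing with (6), using $\lambda/2<Q\le\lambda$, and rescaling $\varepsilon$ proves the theorem. □

## Appendix C: Proof of Theorem 4

Fix $\varepsilon\in(0,1)$. Choose $t_0\ge1$ with $\Pr[\mathrm{Poi}(t_0)<C]\le\varepsilon/2$, and an integer $h\ge4t_0/\varepsilon$. Take a game from Fact 2 with $\delta=\varepsilon/(4h^4t_0^2)$ and no isolated vertices. Put $\Delta=hQ$ and $J=\lceil C^2\Delta^3/\varepsilon\rceil$.

### A. Construction

The contents are the triples $(v,\ell,\iota)$, where $v$ is a left vertex, $\ell\in\Sigma_L$ and $\iota\in[J]$. To draw a random *menu* $\Lambda$, choose:

- a random $w$ and independent uniform edges $e_j=(v_j,w)\in E_w$ for $j\in[h]$;
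- independent uniform indices $\iota_{j\ell}\in[J]$;
- a uniform map $g:\Sigma_R\to[h]$.

The menu has an entry $(v_j,\ell,\iota_{j\ell})$ for every pair $(j,\ell)$ with $g(\phi_{e_j}(\ell))=j$. It is a multiset with at most $\Delta$ entries. For a set $S$ of contents, let $\Lambda(S)$ count the entries in $S$, and let $\nu(S)=\mathbb E\Lambda(S)$.

There is one cache for every $C$-tuple $(\Lambda_1,\dots,\Lambda_C)$ of possible menus. The cache *reached through* content $n$ is the following random tuple. A uniform position holds a menu whose law is reweighted by $\Lambda(\{n\})/\nu(\{n\})$, and the other positions hold independent random menus.

A user is a random menu, and she accepts exactly its entries. She selects each entry with probability $1/\Delta$ and moves to the cache reached through it. With the remaining probability she is out of coverage. The cells are disjoint, and the instance has polynomial size.

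### B. Completeness

Suppose $f$ satisfies all edges, and call the contents $(v,f(v),\iota)$ *planted*. Every menu has exactly one planted entry, the one with $j=g(f(w))$. Each cache stores the planted entries of its $C$ menus, and each user is recommended her own planted entry. Whenever she selects that entry she has a hit, so $\mathrm{OPT}\ge1/\Delta$.

### C. Soundness

Suppose the value is at most $\delta$.

**Lemma 4.** *Let $\varphi:\{0,1,\dots\}\to[0,1]$ be non-decreasing and concave, with $\varphi(C)=1$. For every set $S$ of contents,*

$$\mathbb E\varphi(\Lambda(S))\le\mathbb E\varphi(\mathrm{Poi}(\nu(S)))+\varepsilon.$$

*Proof.* Condition on all choices except $g$. Let $S_j=\{\ell:(v_j,\ell,\iota_{j\ell})\in S\}$ and $t=\sum_j|S_j|/h$, so that $\mathbb Et=\nu(S)$. Say that two distinct positions $j,j'$ *clash* if $\phi_{e_j}(S_j)$ and $\phi_{e_{j'}}(S_{j'})$ intersect.

If $t\ge t_0$, then $\varphi\le1\le\mathbb E\varphi(\mathrm{Poi}(t))+\varepsilon/2$.

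If $t<t_0$ and there is no clash, then $\Lambda(S)=\sum_{\ell'}m_{\ell'}\xi_{\ell'}$. Here the $\xi_{\ell'}$ are independent Bernoulli variables with mean $1/h$, and the $m_{\ell'}$ are non-negative integers with sum $ht$. By concavity, replacing $m_{\ell'}\xi_{\ell'}$ with a sum of $m_{\ell'}$ independent copies of $\xi_{\ell'}$ cannot lower $\mathbb E\varphi$. The resulting binomial variable is within total variation distance $t/h\le\varepsilon/4$ of $\mathrm{Poi}(t)$, by Le Cam's inequality.

To bound the remaining case, construct a random labeling. Each left vertex $v$ draws indices $\iota_\ell$ and takes a uniform label from $\{\ell:(v,\ell,\iota_\ell)\in S\}$, or any label if this set is empty. Each right vertex repeats this experiment afresh for the left endpoint of a uniform incident edge, and takes the projected label. The expected fraction of satisfied edges is at least

$$\Pr[\text{positions }1,2\text{ clash and }|S_1|,|S_2|\le ht_0]\,/\,(ht_0)^2.$$

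This is at most $\delta$. By a union bound over pairs of positions, a clash with $t<t_0$ has probability at most $h^2(ht_0)^2\delta=\varepsilon/4$.

Combining the cases gives $\mathbb E\varphi(\Lambda(S))\le\mathbb E\varphi(\mathrm{Poi}(t))+\varepsilon$. The map $t\mapsto\mathbb E\varphi(\mathrm{Poi}(t))$ is concave, since its second derivative is the expected second difference of $\varphi$. Jensen's inequality finishes the proof. □

Fix a solution, and let $\gamma_n$ be the probability that the cache reached through $n$ stores $n$.

*The caches.* Let $\Lambda_1,\dots,\Lambda_C$ be independent random menus, and let $\mathcal X$ be the set stored by their cache. By construction,

$$\sum_{n\in S}\nu(\{n\})\gamma_n=\frac1C\,\mathbb E\sum_{c=1}^C\Lambda_c(S\cap\mathcal X).$$

Except with probability $(C\Delta)^2/J$, all entries of these menus are distinct. In that event the inner sum is at most $\min\{C,\sum_c\Lambda_c(S)\}$. The exceptional event contributes at most $\Delta(C\Delta)^2/J\le\varepsilon$.

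Apply Lemma 4 to each of the $C$ menus in turn, conditioning on the other summands. With $\Psi(t)=\mathbb E\min\{1,\mathrm{Poi}(Ct)/C\}$, this yields

$$\sum_{n\in S}\nu(\{n\})\gamma_n\le\Psi(\nu(S))+(C+1)\varepsilon.\tag{8}$$

Let $S_\theta=\{n:\gamma_n>\theta\}$. For $t\ge0$, take contents in decreasing order of $\gamma_n$ until their $\nu$-mass is $t$ or none remain, taking the last one fractionally. For this fractional set, the left side of (8) equals $\int_0^1\min\{t,\nu(S_\theta)\}\,d\theta$. The fractional set is a mixture of two ordinary sets, and $\Psi$ is concave and non-decreasing. Hence

$$\int_0^1\min\{t,\nu(S_\theta)\}\,d\theta\le\Psi(t)+(C+1)\varepsilon.\tag{9}$$

*The users.* Consider two distinct entries of a menu. The cache reached through one is independent of the index $\iota$ of the other, so it stores the other with probability at most $C/J$. Since each user is recommended one content,

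$$\Delta F\le\mathbb E\max_{n\in\Lambda}\gamma_n+\Delta^2C/J\le\int_0^1\Pr[\Lambda(S_\theta)\ge1]\,d\theta+\varepsilon.$$

Apply Lemma 4 with $\varphi(x)=\min\{1,x\}$. Then use the identity $1-\mathrm e^{-a}=\int_0^\infty\mathrm e^{-t}\min\{t,a\}\,dt$ and (9):

$$\Delta F\le\int_0^1\big(1-\mathrm e^{-\nu(S_\theta)}\big)\,d\theta+2\varepsilon\le\int_0^\infty\mathrm e^{-t}\Psi(t)\,dt+(C+3)\varepsilon.$$

Finally,

$$\int_0^\infty\mathrm e^{-t}\Psi(t)\,dt=\frac1C\sum_{j=1}^C\int_0^\infty\mathrm e^{-t}\Pr[\mathrm{Poi}(Ct)\ge j]\,dt=\frac1C\sum_{j=1}^C\Big(\frac C{C+1}\Big)^j=\rho_C.$$

So $\mathrm{OPT}\le(\rho_C+(C+3)\varepsilon)/\Delta$. Comparing with completeness and rescaling $\varepsilon$ proves the theorem. □
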